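\documentclass[a4paper]{article}

\usepackage[english]{babel}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{enumerate}

\title{Does the less profitable insurer need reinsurance?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\ub}{\overline{u}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}
\maketitle

\section*{Abstract}
We consider the exit game of Enzi and Thonhauser, in which two insurers with compound Poisson claims try to push the difference of their surpluses out of an interval at opposite ends. Suppose that there is no discounting, that both claim distributions have a decreasing failure rate, and that excess of loss cover is priced by the expectation principle. We prove that the game has a value and that buying no reinsurance is optimal for the less profitable insurer, even if cover is offered at the net premium. For this insurer's own claims it suffices that the integrated tail has a concave renewal function. This condition is also necessary if the conclusion is to hold for all intervals, loadings and such rivals. For exponential claims we treat undiscounted proportional reinsurance as well, and give a profit threshold for the discounted excess of loss game which is sharp for equal premium rates. The assumption on the rival cannot be dropped: against a rival with lognormal claims, a far less profitable insurer may gain from reinsurance.

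\section{Introduction}
A gambler who faces unfavourable odds does well to take risks. \cite{DubinsSavage} made this precise by proving that bold play is optimal in subfair red-and-black, and \cite{PestienSudderth} obtained the analogue for controlled diffusions. Two-person versions were studied by \cite{Secchi} and \cite{Pontiggia}. For processes which move by jumps the principle is delicate. For instance, it can fail when stakes are bounded, see \cite{Schweinsberg}.

For an insurer, bold play means buying no reinsurance. Games in which two insurers control the difference of their surpluses until it leaves an interval were analyzed in the diffusion approximation by \cite{Zeng}, \cite{TaksarZeng} and \cite{LuoWangZhu}. There, the second derivative of the value decides who is averse to risk. Where the value is increasing and convex, the maximizer profits from both the drift and the variance that reinsurance would remove. \cite{JinYinWu} developed numerical methods for a jump diffusion version.

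\cite{EnziThonhauser} set up the game for classical risk processes, building on the one-company theory of dynamic reinsurance, for which we refer to \cite{Schmidli} and \cite{HippVogt}. They describe the upper and lower value by Bellman-Isaacs equations and compute controls by policy iteration. In their first example, the insurer with the smaller expected profit buys no cover at any state. We ask whether there is a theorem behind this. The convexity argument is not available, since the equations are non-local and the value may jump at both ends of the interval.

The answer depends on the claim distributions. Let the rival have claims with a decreasing failure rate and use excess of loss treaties whose loading does not increase with the retention. Without discounting, we show that the less profitable insurer needs no excess of loss cover if the integrated tail of its own claims has a concave renewal function (Theorem~\ref{thm:main}). The game then reduces to a control problem for the rival. The theorem also covers discounting, if the rival's tail and loading decay at least at a fixed exponential rate and the profit comparison is adjusted, and undiscounted proportional reinsurance with exponential claims. In the undiscounted excess of loss game with Pareto claims, there is a whole band of profit differences for which neither insurer needs cover (Theorem~\ref{thm:band}). Propositions~\ref{prop:necessary} and~\ref{prop:sharp} show that the conditions on the two claim distributions and the profit threshold cannot be removed. We know of no earlier result which identifies an optimal control in the compound Poisson exit game.

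Concave renewal functions were studied by \cite{Brown} and \cite{Yu}. Their link to the shape of scale functions is used in dividend problems, see \cite{KRS}. Our main tool is a lower bound for the slope of the value, which takes the place of convexity. It comes from a maximum principle which uses the claims of one insurer to the left of an extremal point and those of the other insurer to the right.

Section 2 fixes the model and the assumptions. In Section 3 we study the payoff which an insurer can guarantee without reinsurance. Section 4 contains the slope bound, the main theorems and the converse results. In Section 5 we return to the examples of \cite{EnziThonhauser}.

\section{Model setup}
\subsection{Portfolios and treaties}
Insurer $i\in\{1,2\}$ collects premiums at rate $c_i>0$. Its claims arrive at Poisson rate $\lambda_i>0$ and are independent copies of $Y^i>0$, which has a continuous distribution function $F_i$ and a finite mean $\mu_i$. The two compound Poisson processes are independent. We write
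\[
\Fb_i=1-F_i,\qquad \pi_i(y)=\int_y^\infty \Fb_i(s)\diff s,\qquad m_i=c_i-\lambda_i\mu_i,
\]
so that $m_i$ is the expected profit per unit of time.

The treaties of insurer $i$ form a compact metric space $A_i$. Under $u\in A_i$ it retains $r_i(y,u)\in[0,y]$ of a claim $y$ and pays a premium at rate $p_i(u)$. Here $r_i$ is measurable, and $r_i(y,\cdot)$ and $p_i$ are continuous. We put $c_i(u)=c_i-p_i(u)$. Each $A_i$ contains an element $\ub$, \emph{no reinsurance}, with $r_i(y,\ub)=y$ and $p_i(\ub)=0$. Throughout, the \emph{loading}
\[
\ell_i(u)=p_i(u)-\lambda_i\E[Y^i-r_i(Y^i,u)]
\]
is assumed to be non-negative. \emph{Excess of loss reinsurance} means $A_i=[0,\infty]$ and $r_i(y,M)=y\wedge M$. \emph{Proportional reinsurance} means $A_i=[0,1]$ and $r_i(y,u)=uy$. The \emph{expectation principle} is $p_i(u)=(1+\theta_i)\lambda_i\E[Y^i-r_i(Y^i,u)]$ with $\theta_i\geq0$.

\subsection{The exit game}
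Let $\cU_i$ be the set of $A_i$-valued processes which are predictable for the filtration of the two claim processes. With $T^i_j$ and $Y^i_j$ denoting claim times and sizes, the difference of the surpluses is
\[
X_t=x+\int_0^t\big(c_1(u^1_s)-c_2(u^2_s)\big)\diff s-\sum_{T^1_j\leq t}r_1(Y^1_j,u^1_{T^1_j})+\sum_{T^2_j\leq t}r_2(Y^2_j,u^2_{T^2_j}).
\]
Fix $a<b$ and $\delta\geq0$, and let $\tau=\inf\{t>0:X_t\notin[a,b]\}$. Player 1 maximizes and player 2 minimizes
\[
J^{u_1u_2}(x)=\E_x\big[e^{-\delta\tau}\mathbf 1_{\{\tau<\infty,\ X_\tau\geq b\}}\big].
\]
This is the functional of \citet[Section 5]{EnziThonhauser}. The payoff inside the expectation is monotone in the path: if a path leaves through $b$, then any path above it does so no later.

Strategies are maps $\alpha:\cU_2\to\cU_1$ and $\beta:\cU_1\to\cU_2$ which are non-anticipating in the sense of \cite{BuckdahnLi}. That is, controls which agree $\diff t\times\Prob$-a.e.\ up to a stopping time have images which agree up to that time. The lower and upper value are
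\[
\underline V(x)=\inf_\beta\sup_{u_1}J^{u_1\beta(u_1)}(x),\qquad \overline V(x)=\sup_\alpha\inf_{u_2}J^{\alpha(u_2)u_2}(x).
\]
By never reinsuring, player 1 guarantees
\[
V(x)=\inf_{u_2\in\cU_2}J^{\ub u_2}(x)\leq\min\{\underline V(x),\overline V(x)\}.
\]
We say that \emph{player 1 needs no reinsurance} if $V=\underline V=\overline V$ on $[a,b]$. In this case the game has a value and the constant control $\ub$ is optimal for player 1.

Value functions and their approximations are extended by $0$ below $a$ and by $1$ above $b$, and their derivatives by $0$. We set $\lambda=\lambda_1+\lambda_2$, $\Lambda=\lambda+\delta$, $K=\max|c_1(u_1)-c_2(u_2)|+\max p_1$ and
\begin{align*}
\cL^{u_1u_2}v(x)={}&\big(c_1(u_1)-c_2(u_2)\big)v'(x)+\lambda_1\E v(x-r_1(Y^1,u_1))\\
&+\lambda_2\E v(x+r_2(Y^2,u_2))-\Lambda v(x).
\end{align*}

\subsection{Assumptions}
Let $f=\Fb_1/\mu_1$ be the integrated tail density of player 1 on $[0,\infty)$. Its renewal density $k=\sum_{n\geq1}f^{*n}$ is continuous and solves $k=f+f*k$. The main theorem uses the following three conditions.

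\begin{enumerate}
\item[(A1)] $k$ is non-increasing, i.e., the renewal function of $f$ is concave.
\item[(A2)] For each $u\in A_1$, the retained claim $r_1(Y^1,u)$ has the law of $Y^1\wedge M$ for some $[0,\infty]$-valued random variable $M$ independent of $Y^1$.
\item[(A3)] One of the following holds.
\begin{enumerate}
\item[(a)] $\delta=0$ and $m_1\leq m_2$. Player 2 uses excess of loss reinsurance, $\Fb_2$ is log-convex and $\ell_2$ is non-increasing.
\item[(b)] $\delta>0$. Player 2 uses excess of loss reinsurance and $\Fb_2$ is log-convex. For some $\kappa>0$, both $e^{\kappa y}\Fb_2(y)$ and $e^{\kappa y}\ell_2(y)$ are non-increasing, and
\[
m_1-\delta\mu_1\leq m_2-\delta/\kappa .
\]
\item[(c)] $\delta=0$ and $m_1\leq m_2$. Player 2 uses proportional reinsurance, $F_2$ is exponential and $\ell_2$ is non-increasing.
\end{enumerate}
\end{enumerate}

\begin{remark}\label{rem:assumptions}
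A log-convex tail is the same as a decreasing failure rate. If $\Fb_1$ is log-convex, then so is $\pi_1$. By \cite{Brown}, a distribution with a log-convex tail has a concave renewal function. Hence (A1) holds whenever $\pi_1$ is log-convex, in particular for exponential and Pareto II claims. It fails if $F_1(y)=o(y)$ as $y\downarrow0$, as for lognormal claims, because then $k(y)=1/\mu_1+y/\mu_1^2+o(y)$.

Condition (A2) holds if $\Prob(r_1(Y^1,u)>y)/\Fb_1(y)$ is non-increasing in $y$, since this ratio can serve as the tail of $M$. It is always true for excess of loss reinsurance. For proportional reinsurance it is true with exponential or Pareto II claims.
\end{remark}

\section{A-priori properties of the guaranteed payoff}
This section does not use (A1)--(A3), and player 1 always plays $\ub$. Let $B$ be an independent Brownian motion and $X^\varepsilon=X+\sqrt{2\varepsilon}B$ for $\varepsilon\in[0,1]$. On each unit time interval, there is a fixed positive probability that player 2 has no claim, the increment of $B$ is negative, and the claims of player 1 add up to more than $b-a+K$. The exit time $\tau^\varepsilon$ of $X^\varepsilon$ therefore satisfies
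\begin{equation}\label{eq:tail}
\Prob(\tau^\varepsilon>n)\leq\rho^n,\qquad n\in\mathbb N,
\end{equation}
with $\rho<1$ independent of $\varepsilon$, of $x$ and of the control of player 2.

\begin{lemma}\label{lem:cont}
$V$ is non-decreasing, and its restriction to $[a,b]$ is continuous.
\end{lemma}

\begin{proof}
Monotonicity follows from that of the payoff. Let $a\leq x<x+\eta\leq b$, and let $X$ start in $x$ under $u\in\cU_2$. Since $\ell_2\geq0$, the process
\[
D_t=\eta-\int_0^tp_2(u_s)\diff s+\sum_{T^2_j\leq t}\big(Y^2_j-r_2(Y^2_j,u_{T^2_j})\big)
\]
is a supermartingale. It has no negative jumps. With $\sigma$ its first zero, the maximal inequality gives $\Prob(\sup_{t\leq\sigma}D_t\geq\sqrt\eta)\leq\sqrt\eta$. We discard this event.

Let $\tilde X$ start in $x+\eta$ under the control which switches from $\ub$ to $u$ after time $\sigma$ if $\sigma\leq\tau$, and which stays at $\ub$ otherwise. Then $\tilde X=X+D$ up to $\sigma$. Let $\vartheta$ be the smaller of the two exit times. If $\sigma\leq\vartheta$, the paths merge and the payoffs agree. If $\vartheta<\sigma$, there are two cases.

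First, one of the paths may lie outside $[a,b]$ at time $\vartheta$, which is then a claim time. The payoffs agree unless $\tilde X_\vartheta\in[a,a+\sqrt\eta]\cup[b,b+\sqrt\eta]$. As $\tilde X$ is not reinsured up to $\sigma$, compensation bounds the probability of this by $2\lambda\E[\tau]\,\omega_F(\sqrt\eta)$, where $\omega_F$ is a common modulus of continuity of $F_1$ and $F_2$.

Second, one of the paths may leave continuously. Put $d=c_1-c_2$. Just after $\vartheta$ we have $X<\tilde X$, and $\tilde X$ has drift $d$. The drift of $X$ is always at least $d$. So either $\tilde X$ leaves through $b$ and $d>0$, or $X$ leaves through $a$ and $d<0$. In the latter situation $\tilde X$ is never reinsured. In both, the other path leaves on the same side within time $\sqrt\eta/|d|$, unless a claim arrives first.

Altogether,
\[
V(x+\eta)-V(x)\leq\sqrt\eta+\frac{2\lambda}{1-\rho}\,\omega_F(\sqrt\eta)+\frac{\Lambda\sqrt\eta}{|d|},
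\]
where the last term is absent if $d=0$.
\end{proof}

We do not know that $V$ is differentiable, so we work with smooth approximations.

\begin{lemma}\label{lem:viscous}
For each $\varepsilon\in(0,1]$ there is a non-decreasing solution $v_\varepsilon\in C^2[a,b]$ of
\begin{equation}\label{eq:viscous}
\varepsilon v''+\min_{u\in A_2}\cL^{\ub u}v=0\quad\text{on }[a,b],\qquad v(a)=0,\quad v(b)=1,
\end{equation}
and $v_\varepsilon\to V$ pointwise on $(a,b)$ as $\varepsilon\downarrow0$.
\end{lemma}

\begin{proof}
If $v\in C^1[a,b]$ has these boundary values, then its extension is continuous, and so is $(x,u)\mapsto\cL^{\ub u}v(x)$. Let $Tv$ be the solution $z$ of $\varepsilon z''=-\min_u\cL^{\ub u}v$ with the same boundary values. The map $T$ is continuous and compact in $C^1[a,b]$. We subtract the affine function with these boundary values and apply Schaefer's fixed point theorem \citep[Theorem 11.3]{GT}. It remains to bound in $C^1[a,b]$ all solutions of
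\[
\varepsilon v''=-s\min_u\cL^{\ub u}v,\qquad v(a)=0,\quad v(b)=1,\qquad s\in(0,1].
\]
Suppose that $\max v>1$, and let $x$ be the smallest maximizer. Then $v'(x)=0$ and $\E v(x-Y^1)<v(x)$, so the equation gives $v''(x)>0$, which is impossible. In the same way $v\geq0$. Thus $|v''|\leq C(1+|v'|)$. Since $v'=1/(b-a)$ at some point, Gronwall's lemma gives the bound.

Now allow the controls to depend on $B$ as well. By It\^o's formula, the expected payoff of $X^\varepsilon$ under $u$ is
\[
v_\varepsilon(x)+\E_x\int_0^{\tau^\varepsilon}e^{-\delta s}\big(\varepsilon v_\varepsilon''+\cL^{\ub u_s}v_\varepsilon\big)(X^\varepsilon_s)\diff s .
\]
The integrand is non-negative. By uniform continuity it can be made uniformly small: use a minimizer at the nearest point of a fine grid, and choose again whenever $X^\varepsilon$ has moved by the mesh size. In view of \eqref{eq:tail}, $v_\varepsilon$ is the infimum of the expected payoff of $X^\varepsilon$. In particular it is non-decreasing.

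Conditionally on $B$, each of these controls belongs to $\cU_2$. On a bounded time interval, $|X^\varepsilon-X|\leq\eta$ with probability tending to one. The monotonicity of the payoff and \eqref{eq:tail} therefore give
\[
V(x-\eta)\leq\liminf_{\varepsilon\downarrow0}v_\varepsilon(x)\leq\limsup_{\varepsilon\downarrow0}v_\varepsilon(x)\leq V(x+\eta)
\]
for every $\eta>0$. Lemma~\ref{lem:cont} completes the proof.
\end{proof}

\section{Optimality of no reinsurance}
\subsection{A lower bound for the slope}
Our aim is the inequality $\mu_1v'(x)\geq v(x)-\E v(x-Y^1)$. It says that full cover at the net premium is of no use to player 1. The second part of the next lemma extends this from full cover to every retention.

\begin{lemma}\label{lem:renewal}
Assume (A1). Let $w\in C^1[a,b]$ be extended by $0$ below $a$, and put $q=f*w$ and $g=w-q$.
\begin{enumerate}[(i)]
\item If $g$ attains a negative minimum over $[a,b]$ at $x_0>a$, then $w'(x_0)<0$.
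\item If $g\geq0$ on $[a,b]$, then for all $x\in[a,b]$ and $M\geq0$,
\[
\int_M^\infty\Fb_1(y)w(x-y)\diff y\leq\pi_1(M)q(x).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The renewal equation $w=g+f*w$ gives $q=k*g$.

(i) Put $z=x_0-a$ and $g_0=g(x_0)$. As $k$ is non-increasing, for $0<h<z$ we have
\begin{align*}
q(x_0)-q(x_0-h)&=\int_0^hk(y)g(x_0-y)\diff y+\int_h^z\big(k(y)-k(y-h)\big)g(x_0-y)\diff y\\
&\leq\int_0^hk(y)\big(g(x_0-y)-g_0\big)\diff y+g_0\int_{z-h}^zk(y)\diff y .
\end{align*}
Also $g(x_0)-g(x_0-h)\leq0$. We add these inequalities, divide by $h$ and obtain $w'(x_0)\leq g_0k(z)$. Finally $k(z)>0$, because $k$ is non-increasing and has an infinite integral.

(ii) Let $f_M=f\mathbf 1_{(M,\infty)}$. The left-hand side equals $\mu_1(f_M+f_M*k)*g(x)$. The kernel $f_M+f_M*k$ vanishes on $[0,M]$. For $z>M$, the identity $k=f+f*k$ gives
\[
(f_M+f_M*k)(z)=k(z)-\int_0^Mf(y)k(z-y)\diff y\leq\frac{\pi_1(M)}{\mu_1}k(z).
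\]
Convolution with $g\geq0$ proves the claim.
\end{proof}

We will use two consequences of integration by parts. Let $S$ have an integrable derivative on $[0,\infty)$ and attain its minimum at $t$, and let $\varphi\geq0$ be continuous. Then
\begin{align}
\int_t^{t'}\varphi\diff S&\geq\varphi(t')\big(S(t')-S(t)\big)\geq0&&\text{if $\varphi$ is non-increasing, } t\leq t'\leq\infty,\label{eq:abel1}\\
\int_0^t\varphi\diff S&\leq0&&\text{if $\varphi$ is non-decreasing.}\label{eq:abel2}
\end{align}

\begin{theorem}[Slope bound]\label{thm:slope}
Assume (A1) and (A3). Every non-decreasing solution $v\in C^2[a,b]$ of \eqref{eq:viscous} satisfies
\[
\mu_1v'(x)\geq v(x)-\E v(x-Y^1),\qquad x\in[a,b].
\]
\end{theorem}

\begin{proof}
Let $w=v'\geq0$, and define $q$ and $g$ as in Lemma~\ref{lem:renewal}. Then $\mu_1q(x)=v(x)-\E v(x-Y^1)$, so we have to show that $g\geq0$. With $m=m_2-m_1$, equation \eqref{eq:viscous} reads
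\begin{equation}\label{eq:split}
\lambda_1\mu_1g(x)+\varepsilon w'(x)=H(x),
\end{equation}
where
\begin{align*}
H(x)=\delta v(x)+\max_{u\in A_2}\Big\{&\big(m-\ell_2(u)\big)w(x)\\
&-\lambda_2\int_0^\infty\Prob\big(r_2(Y^2,u)>y\big)\big(w(x+y)-w(x)\big)\diff y\Big\}.
\end{align*}
Suppose that $\lambda_1\mu_1g$ attains a negative minimum $-\gamma$ over $[a,b]$ at $x_0$, and put $w_0=w(x_0)$. Since $g(a)=w(a)\geq0$, we have $x_0>a$. Lemma~\ref{lem:renewal}(i), equation \eqref{eq:split} and $g(x_0)<0$ give, in this order,
\begin{equation}\label{eq:x0}
w'(x_0)<0,\qquad H(x_0)<-\gamma,\qquad \mu_1w_0\leq v(x_0).
\end{equation}
We will find $x_1\in(x_0,b)$ with
\begin{equation}\label{eq:x1}
w'(x_1)\geq0\quad\text{and}\quad H(x_1)\leq-\gamma .
\end{equation}
By \eqref{eq:split}, such a point is another minimizer of $g$, which contradicts Lemma~\ref{lem:renewal}(i).

\medskip\noindent\emph{Cases (a) and (b).} In case (a) put $\kappa=0$. By \eqref{eq:x0}, the number $Q=mw_0+\delta v(x_0)$ is at least $(m+\delta\mu_1)w_0$. Hence, in both cases,
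\begin{equation}\label{eq:Q}
Q\geq0,\qquad\kappa Q\geq\delta w_0 .
\end{equation}
Define $S(M)=\int_0^M\Fb_2(y)\big(w(x_0+y)-w_0\big)\diff y$. Then
\begin{equation}\label{eq:minS}
\min_{M\in[0,\infty]}\big\{\ell_2(M)w_0+\lambda_2S(M)\big\}=Q-H(x_0)>0 .
\end{equation}
The choice $M=\infty$ shows that $S(\infty)>0$. Since $w=0$ above $b$, the function $S$ is non-increasing on $[b-x_0,\infty]$, and therefore positive there. In particular $x_0<b$. Because $w'(x_0)<0$, the function $S$ takes negative values. It thus attains a negative minimum at some $t\in(0,b-x_0)$. At $x_1=x_0+t$, minimality gives $w(x_1)=w_0$ and $w'(x_1)\geq0$.

The function $y\mapsto\Fb_2(y-t)/\Fb_2(y)$ is non-increasing on $[t,\infty)$ by log-convexity, and it is at least $e^{\kappa t}$. By \eqref{eq:abel1} and $S(t)<0$,
\[
\int_0^M\Fb_2(y)\big(w(x_1+y)-w_0\big)\diff y=\int_t^{t+M}\frac{\Fb_2(y-t)}{\Fb_2(y)}\diff S(y)\geq e^{\kappa t}S(t+M).
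\]
By \eqref{eq:abel2},
\[
v(x_1)-v(x_0)-w_0t=\int_0^t\frac{\diff S(y)}{\Fb_2(y)}\leq0 .
\]
Moreover $\ell_2(M)\geq e^{\kappa t}\ell_2(t+M)$. We insert these three estimates into $H(x_1)$, and then use \eqref{eq:minS}, $e^{\kappa t}\geq1+\kappa t$ and \eqref{eq:Q}:
\begin{align*}
H(x_1)&\leq Q+\delta w_0t-e^{\kappa t}\min_M\big\{\ell_2(t+M)w_0+\lambda_2S(t+M)\big\}\\
&\leq Q+\delta w_0t-(1+\kappa t)\big(Q-H(x_0)\big)\\
&=(1+\kappa t)H(x_0)+t(\delta w_0-\kappa Q)\leq-\gamma .
\end{align*}
This proves \eqref{eq:x1}.

\medskip\noindent\emph{Case (c).} Let $n(u)=(m-\ell_2(u))w_0$, which is continuous and non-decreasing. Put $S_0=0$ and
\[
S_u(z)=\int_0^ze^{-y/(u\mu_2)}\big(w(x_0+y)-w_0\big)\diff y,\qquad u\in(0,1].
\]
By \eqref{eq:x0},
\begin{equation}\label{eq:prop}
\lambda_2S_u(\infty)>n(u)+\gamma,\qquad u\in[0,1].
\end{equation}
Thus $n(0)<-\gamma<0\leq n(1)$, and there is $u_0\in(0,1)$ with $n(u_0)=-\gamma$. Then $S_{u_0}(\infty)>0$. As before, $S_{u_0}$ attains a negative minimum at some $t\in(0,b-x_0)$, and $x_1=x_0+t$ satisfies $w(x_1)=w_0$ and $w'(x_1)\geq0$.

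In the maximum defining $H(x_1)$, the treaty $u=0$ contributes $n(0)<-\gamma$. A treaty $u>0$ contributes
\begin{equation}\label{eq:term}
n(u)-\lambda_2e^{t/(u\mu_2)}\big(S_u(\infty)-S_u(t)\big).
\end{equation}
We have $\diff S_u=\varphi\diff S_{u_0}$ with $\varphi(y)=\exp\big((1/u_0-1/u)y/\mu_2\big)$. If $u\leq u_0$, then \eqref{eq:abel1} shows that \eqref{eq:term} is at most $n(u)\leq-\gamma$. If $u>u_0$, then $S_u(t)\leq0$ by \eqref{eq:abel2} and $S_u(\infty)>0$ by \eqref{eq:prop}. So \eqref{eq:term} is at most $n(u)-\lambda_2S_u(\infty)<-\gamma$. Again \eqref{eq:x1} follows.
\end{proof}

\begin{corollary}\label{cor:V}
Assume (A1)--(A3), and put $\psi(x)=\E V(x-Y^1)$ and $q=(V-\psi)/\mu_1$. Then $q$ is continuous on $[a,b]$ with values in $[0,1/\mu_1]$. For $a\leq x\leq y\leq b$ and $u\in A_1$,
\begin{align}
V(y)-V(x)&\geq\int_x^yq(s)\diff s,\label{eq:slopeV}\\
\lambda_1\E V(x-r_1(Y^1,u))&\leq\lambda_1\psi(x)+\big(p_1(u)-\ell_1(u)\big)q(x).\label{eq:gainV}
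\end{align}
\end{corollary}

\begin{proof}
The first statement follows from Lemma~\ref{lem:cont} and the continuity of $F_1$. To obtain \eqref{eq:slopeV}, integrate Theorem~\ref{thm:slope} for $v_\varepsilon$, let $\varepsilon\downarrow0$, and extend to the endpoints by continuity. Similarly, Lemma~\ref{lem:renewal}(ii) gives
\[
\E V(x-Y^1\wedge M)\leq\psi(x)+\pi_1(M)q(x)
\]
for $x\in(a,b)$ and $M\neq x-a$. We extend this to $x=b$ by letting $x\uparrow b$, and then to $M=x-a$ by letting $M\uparrow x-a$. At $x=a$ it is an equality for $M=0$, and the left-hand side vanishes for $M>0$. Averaging over the random retention in (A2) yields \eqref{eq:gainV}.
\end{proof}

\subsection{The value of the game}
We now construct a rule for player 2 which player 1 cannot exploit by reinsuring. In the spirit of the guide method of \cite{KS}, player 2 acts over short periods as if player 1 had no cover.

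\begin{theorem}\label{thm:main}
Under (A1)--(A3), player 1 needs no reinsurance:
\[
\underline V(x)=\overline V(x)=\inf_{u_2\in\cU_2}J^{\ub u_2}(x),\qquad x\in[a,b].
\]
\end{theorem}

\begin{proof}
\emph{Step 1: one stage.} Fix $t\in(0,1]$. By Lemma~\ref{lem:cont} there is a finite grid in $[a,b]$, containing $b$, such that the smallest grid point $\hat x\geq x$ always satisfies $V(\hat x)\leq V(x)+t^2$. For each grid point choose a control which is $t^2$-optimal for $V(\hat x)$. Up to the first claim it is a deterministic function $\phi$ of time. In a \emph{stage} starting from $x$, player 2 plays $\phi$ until time $t$ or the first claim, whichever comes earlier.

Given the past, the control of player 1 during the stage is a deterministic function $u$ too. Put $P_s=\int_0^sp_1(u_z)\diff z$ and
\[
\xi_s=\hat x+\int_0^s\big(c_1-c_2(\phi_z)\big)\diff z,\qquad \tilde\xi_s=\xi_s-P_s-(\hat x-x).
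\]
Before the first claim $X$ follows $\tilde\xi$, and $\tilde\xi\leq\xi$. Call $x$ \emph{lost} if the exit time of $\xi$ from $[a,b]$ is at most $t$ and the exit is through $b$. In that case
\begin{equation}\label{eq:lost}
V(x)\geq e^{-\Lambda t}-2t^2 .
\end{equation}

Suppose that $x$ is not lost. Let $\tilde s$ be the exit time of $\tilde\xi$ and $s_0=\tilde s\wedge t$. Since $\tilde\xi\leq\xi$, both paths lie in $[a,b]$ on $[0,s_0]$, and $\tilde\xi$ leaves through $a$ if $\tilde s\leq t$. We condition the payoff of the $t^2$-optimal control on the history up to the earlier of $s_0$ and the first claim. The remaining control is admissible, so its payoff is at least $V$. This gives
\begin{align}
V(x)+2t^2\geq{}&\int_0^{s_0}e^{-\Lambda s}\big[\lambda_1\psi(\xi_s)+\lambda_2\E V(\xi_s+r_2(Y^2,\phi_s))\big]\diff s\nonumber\\
&+e^{-\Lambda s_0}V(\xi_{s_0}).\label{eq:dpp}
\end{align}
Let $Z=0$ if $X$ leaves continuously through $a$ during the stage. Otherwise let $Z$ be the discounted value of $V(X)$ at the end of the stage. Then
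\begin{align*}
\E Z={}&\int_0^{s_0}e^{-\Lambda s}\big[\lambda_1\E V(\tilde\xi_s-r_1(Y^1,u_s))+\lambda_2\E V(\tilde\xi_s+r_2(Y^2,\phi_s))\big]\diff s\\
&+e^{-\Lambda t}V(\tilde\xi_t)\mathbf 1_{\{\tilde s>t\}}.
\end{align*}
Replacing $\tilde\xi_s$ by $\xi_s$ can only increase the integral. By \eqref{eq:gainV} and \eqref{eq:dpp},
\[
\E Z-V(x)\leq2t^2+\int_0^{s_0}p_1(u_s)q(\xi_s)\diff s-e^{-\Lambda t}\big(V(\xi_t)-V(\tilde\xi_t)\big)\mathbf 1_{\{\tilde s>t\}}.
\]
Let $\omega$ be the modulus of continuity of $q$ on $[a,b]$. If $\tilde s>t$, the integral is at most $P_t(q(\xi_t)+\omega(Kt))$, while \eqref{eq:slopeV} gives
\[
V(\xi_t)-V(\tilde\xi_t)\geq V(\xi_t)-V(\xi_t-P_t)\geq P_t\big(q(\xi_t)-\omega(Kt)\big).
\]
If $\tilde s\leq t$, the integral is at most $Kt/\mu_1$. Since $P_t\leq Kt$, we arrive at
\begin{equation}\label{eq:stage}
\E Z\leq V(x)+R(t)+\frac{Kt}{\mu_1}\mathbf 1_{\{\tilde s\leq t\}},
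\end{equation}
where $R(t)=2t^2+Kt\big(2\omega(Kt)+\Lambda t/\mu_1\big)=o(t)$.

\medskip\noindent\emph{Step 2: concatenation.} Player 2 plays one stage after another, using a parameter $t_n\leq\bar t\leq1$ for the stages which start during $[n,n+1)$. In a stage starting outside $[a,b]$ it plays $\ub$. The starting times $\sigma_0=0<\sigma_1<\dots$ depend only on the claim times and tend to infinity. The expected number of them in $[n,n+1)$ is at most $1/t_n+1+\lambda$.

Fix $u_1\in\cU_1$. Let $Z_j=e^{-\delta\sigma_j}V(X_{\sigma_j})$, or $Z_j=0$ if $X$ has left continuously through $a$. We freeze this sequence after the stage in which $X$ leaves $[a,b]$, and also as soon as $X_{\sigma_j}$ is lost. A stage with $\tilde s\leq t_n$ ends the game with conditional probability at least $e^{-\lambda}$. So the expected number of such stages before freezing is at most $e^\lambda$. Summation of \eqref{eq:stage} gives, for all $j$,
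\[
\E Z_j\leq V(x)+\sum_{n\geq0}\Big(\frac1{t_n}+1+\lambda\Big)R(t_n)+\frac{e^\lambda K\bar t}{\mu_1}.
\]
If no lost point is met, player 1 can only win through a claim which takes $X$ above $b$, and then the frozen value equals the payoff. If a lost point is met, \eqref{eq:lost} applies. In every case the payoff is at most $\liminf_jZ_j+\Lambda\bar t+2\bar t^{\,2}$. Given $\eta>0$, we choose $\bar t$ and then the $t_n$ small enough. By Fatou's lemma the expected payoff is then at most $V(x)+\eta$, for every $u_1\in\cU_1$.

\medskip\noindent\emph{Step 3: the two values.} The rule of Step 2 is a strategy $\beta$, hence $\underline V\leq V+\eta$. Now let $\alpha$ be a strategy of player 1. Put $u^{(0)}=\ub$, and let $u^{(j+1)}$ equal $\beta(\alpha(u^{(j)}))$ up to $\sigma_{j+1}$ and $\ub$ afterwards. The action of $\beta$ up to $\sigma_{j+1}$ depends only on its argument up to $\sigma_j$. As $\alpha$ is non-anticipating, induction shows that $u^{(j+1)}$ and $u^{(j)}$ agree up to $\sigma_j$. These controls therefore define $u_2\in\cU_2$ with $u_2=\beta(\alpha(u_2))$ a.e. Thus $J^{\alpha(u_2)u_2}\leq V+\eta$, and so $\overline V\leq V+\eta$. Let $\eta\downarrow0$.
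\end{proof}

\begin{remark}
Where $V$ is differentiable, Corollary~\ref{cor:V} gives
\[
\cL^{u_1u_2}V\leq\cL^{\ub u_2}V-\ell_1(u_1)q,\qquad q\geq V\,\Fb_1(b-a)/\mu_1 .
\]
So at such points, if $V>0$ and $Y^1$ is unbounded, every treaty with a positive loading is strictly worse than $\ub$ in the Bellman-Isaacs equation.
\end{remark}

A retained claim above $b-a$ ends the game whatever its size. For heavy tails this allows us to go beyond the comparison of expected profits.

\begin{theorem}\label{thm:band}
Let $\delta=0$. Suppose that both players have log-convex tails and use excess of loss reinsurance with non-increasing loadings. Let $h_i$ be the right derivative of $-\log\Fb_i$ at $L=b-a$, and put $\Delta_i=\pi_i(L)-\Fb_i(L)/h_i\geq0$.
\begin{enumerate}[(i)]
\item If $m_1-m_2\leq\lambda_2\Delta_2$, then player 1 needs no reinsurance.
\item If $-\lambda_1\Delta_1\leq m_1-m_2\leq\lambda_2\Delta_2$, then $(\ub,\ub)$ is a Nash equilibrium:
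\[
J^{u_1\ub}\leq J^{\ub\,\ub}\leq J^{\ub u_2}\quad\text{on $[a,b]$, for all }u_1\in\cU_1,\ u_2\in\cU_2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Conditions (A1) and (A2) hold by Remark~\ref{rem:assumptions}. Replace $\Fb_2(y)$ for $y>L$ by $\Fb_2(L)e^{-h_2(y-L)}$, and keep all premiums. The new tail is log-convex and lies below the old one. Equation \eqref{eq:viscous} does not change, since $v=1$ above $b$. The profit $m_2$ grows by $\lambda_2\Delta_2$. The loading $\ell_2(M)$ grows by $\lambda_2$ times the integral over $(M,\infty)$ of the difference of the two tails, so it remains non-negative and non-increasing. The new data satisfy (A3)(a), and Theorem~\ref{thm:slope} applies to $v_\varepsilon$. This is the only use of (A3) in Corollary~\ref{cor:V} and Theorem~\ref{thm:main}.

(ii) By the proof of (i) and Lemma~\ref{lem:renewal}(ii), $v=v_\varepsilon$ satisfies $\cL^{u_1u_2}v\leq\cL^{\ub u_2}v$ for all treaties. Now exchange the players, reflect the interval and subtract the resulting solution from one. This gives a solution $\tilde v$ of $\varepsilon\tilde v''+\max_{u_1}\cL^{u_1\ub}\tilde v=0$ with the same boundary values and with $\cL^{u_1u_2}\tilde v\geq\cL^{u_1\ub}\tilde v$. As $\varepsilon\downarrow0$, it converges to $\sup_{u_1}J^{u_1\ub}$ on $(a,b)$.

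At a given point, let $u_2$ be a minimizer for $v$ and $u_1$ a maximizer for $\tilde v$. Then
\[
\varepsilon v''+\cL^{u_1u_2}v\leq0\leq\varepsilon\tilde v''+\cL^{u_1u_2}\tilde v .
\]
Suppose that $D=\max(\tilde v-v)>0$. The function $G=D-(\tilde v-v)\geq0$ satisfies $\varepsilon G''\leq K|G'|+\lambda G$ and vanishes at an interior point. The strong maximum principle \citep[Theorem 3.5]{GT} gives $G\equiv0$, although $G(a)=D$. Hence $\tilde v\leq v$. In the limit, $\sup_{u_1}J^{u_1\ub}\leq\inf_{u_2}J^{\ub u_2}$ on $(a,b)$, and on $[a,b]$ by Lemma~\ref{lem:cont}. This is the assertion.
\end{proof}

\subsection{Sharpness of the assumptions}
In this subsection both players use excess of loss reinsurance under the expectation principle. We say that \emph{player 1 gains from reinsurance} if $\min\{\underline V(x),\overline V(x)\}>V(x)$ for some $x\in(a,b)$. Together with Theorem~\ref{thm:main}, the first result shows that (A1) is the exact condition on the claims of player 1.

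\begin{proposition}\label{prop:necessary}
Let $\delta=0$, and fix the portfolio of player 1 with $m_1>0$. If (A1) fails, then there are an interval, a rival with exponential claims and $m_2>m_1$, and loadings $\theta_1,\theta_2>0$ for which player 1 gains from reinsurance.
\end{proposition}

\begin{proof}
Choose $0<z<z'$ with $k(z)<k(z')$. Let $x$ be the smallest maximizer of $k$ on $[z,z']$, and put $M=x-z$, $a=0$ and $b=x+1$. Then $k(x-s)<k(x)$ for $s\in(0,M]$. For small $\eta>0$ let $\mu_2=1$, $\lambda_2=\theta_1=\theta_2=\eta$ and $c_2=m_1+2\eta$, so that $m_2=m_1+\eta$.

Let $X^-$ be obtained from $X$ by deleting the claims and the reinsurance premiums of player 2. Then $X^-\leq X$. If player 1 plays $\ub$, then $X^-$ is a classical risk process with premium rate $\lambda_1\mu_1-2\eta$. By the two-sided exit formula \citep[Theorem 8.1]{Kyprianou}, from $y\in[0,b]$ it leaves through $b$ with probability
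\[
W_\eta(y)=\frac{U_\eta(y)}{U_\eta(b)},\qquad U_\eta(y)=1+\sum_{n\geq1}\Big(\frac{\lambda_1\mu_1}{\lambda_1\mu_1-2\eta}\Big)^n\int_0^yf^{*n}(s)\diff s .
\]
As $\eta\downarrow0$, $W_\eta\to W_0$ uniformly, and $W_0'=k/U_0(b)$. The probability that player 2 has a claim before this exit is $O(\eta)$. Hence $V(x)\leq J^{\ub\,\ub}(x)\leq W_0(x)+o(1)$.

Now let player 1 use the retention $M$ up to $T=t\wedge T^1_1$ and $\ub$ afterwards. For small $t$, $X^-$ stays in $(0,b)$ up to and including time $T$. Whatever player 2 does, the expected payoff is at least $\E W_\eta(X^-_T)$. This converges to the same expression with $\eta=0$. For $\eta=0$, the generator of $X^-$ before $T$, applied to $W_0$, is
\[
\frac{\lambda_1}{U_0(b)}\int_0^M\Fb_1(s)\big(k(y)-k(y-s)\big)\diff s,
\]
which is positive for $y$ near $x$. By Dynkin's formula the limit exceeds $W_0(x)$ for small $t$. Fix such a $t$ and take $\eta$ small.
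\end{proof}

\begin{proposition}\label{prop:sharp}
Let $\delta\geq0$, let $c_1=c_2$, let $F_1$ be exponential, and fix any $a<b$. For all sufficiently large $\theta_2$, player 1 gains from reinsurance in each of the following cases.
\begin{enumerate}[(i)]
\item $F_2$ is exponential, $m_1-\delta\mu_1>m_2-\delta\mu_2$, and $\theta_1$ is sufficiently small.
\item $Y^2$ is unbounded and has a continuous density with $F_2'(0)=0$, and $\theta_1<(\lambda_2+\delta)/\lambda_1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $W=J^{\ub\,\ub}\geq V$, and put $\psi(x)=\E W(x-Y^1)$, $\chi(x)=\E W(x+Y^2)$ and $q=(W-\psi)/\mu_1$. Without reinsurance $X$ has no drift, so
\[
\Lambda W=\lambda_1\psi+\lambda_2\chi\quad\text{on }[a,b].
\]
Since $W$ is non-decreasing, $\psi$ and $\chi$ are continuous. Hence $W$ is continuous and positive on $[a,b]$, and $q\geq W\,\Fb_1(b-a)/\mu_1>0$. As $F_1$ is exponential, $\psi'=q$. For $x\in(a,b)$,
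\[
\chi'(x)=\int_{(x,b]}F_2'(z-x)\diff W(z)\geq0,
\]
where $\diff W$ includes the atom $1-W(b)$ at $b$. Thus $W\in C^1[a,b]$ and $\Lambda W'=\lambda_1q+\lambda_2\chi'>0$.

In case (i) we have $\psi(a)=0$ and $\chi'=(\chi-W)/\mu_2$, so
\[
\Lambda\big(W'(a)-q(a)\big)=W(a)\Big(\frac{\lambda_1+\delta}{\mu_2}-\frac{\lambda_2+\delta}{\mu_1}\Big)<0 .
\]
In case (ii) we have $\chi'(b)=0$, so $\Lambda W'(b)=\lambda_1q(b)$. In both cases, $q>(1+\theta_1)W'$ in a neighbourhood of some $x\in(a,b)$.

For a retention $M$ of player 2,
\[
\cL^{\ub M}W(y)=(1+\theta_2)\lambda_2\pi_2(M)W'(y)-\lambda_2\E\big[W(y+Y^2)-W(y+Y^2\wedge M)\big].
\]
The expectation is at most one, and it vanishes for $M>b-a$. Hence $\cL^{\ub M}W\geq0$ for all $M$ as soon as $(1+\theta_2)\pi_2(b-a)\min W'\geq1$. Under full cover for player 1,
\[
\cL^{0M}W=\cL^{\ub M}W+\lambda_1\mu_1\big(q-(1+\theta_1)W'\big).
\]
Starting from $x$, let player 1 buy full cover until a small fixed time or the first claim, and play $\ub$ afterwards. From then on the drift is non-negative. So a continuous exit can only occur at $b$, where the reward is $1\geq W(b)$. By Dynkin's formula, the expected payoff exceeds $W(x)$ by a positive amount which does not depend on the control of player 2.
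\end{proof}

Case (i) shows that, for exponential claims and $c_1=c_2$, the profit threshold in (A3)(a) and (A3)(b) is the best one that is valid for all loadings. Case (ii) contains no condition on the profits. It applies to a rival with lognormal claims, however large $m_2-m_1$ is.

\section{Examples}
The examples of \citet[Section 5]{EnziThonhauser} use $\lambda_1=\lambda_2=1$, $c_1=1.1\mu_1$, $c_2=1.08\mu_2$, $\theta_1=\theta_2=0.12$ and $\delta=0.05$.

\subsection{Excess of loss reinsurance and exponential claims}
Under the expectation principle $\ell_2(M)=\theta_2\lambda_2\mu_2e^{-M/\mu_2}$, so we may take $\kappa=1/\mu_2$. By Theorem~\ref{thm:main}, player 1 needs no reinsurance, on any interval and for any $\theta_1,\theta_2\geq0$, if
\[
c_1-(\lambda_1+\delta)\mu_1\leq c_2-(\lambda_2+\delta)\mu_2 .
\]
For their choice $\mu_1=1$, $\mu_2=2$ this reads $0.05\leq0.06$. Hence the game of their Section 5.2.1 has a value, and $\ub$ is optimal for player 1. Only the control problem of player 2 is left to be solved numerically.

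\subsection{Proportional reinsurance and exponential claims}
With the same means and their variance principle, we have $m_1=0.1$, $m_2=0.16$ and $\ell_2(u)=0.48(1-u)^2$. For $\delta=0$ condition (A3)(c) holds, and player 1 needs no reinsurance on any interval. This proves the undiscounted counterpart of their numerical finding. The case $\delta=0.05$ itself is not covered by our results.

\subsection{Excess of loss reinsurance and Pareto claims}
Let $\Fb_i(y)=(1+y/\beta_i)^{-\alpha_i}$ with $\alpha_i>1$, and let $\delta=0$. Under the expectation principle, Theorem~\ref{thm:band} applies with
\[
\Delta_i=\frac{\beta_i^{\alpha_i}(b-a+\beta_i)^{1-\alpha_i}}{\alpha_i(\alpha_i-1)}>0 .
\]
For $\alpha_i=3$, $\beta_i=1$, $\lambda_i=1$ and $b-a=4$, as in their Section 5.2.2, it is an equilibrium that neither insurer reinsures whenever $|m_1-m_2|\leq1/150$, even at the net premium. Their profit difference $0.01$ lies outside this band. Condition (A3)(b) excludes Pareto claims for player 2, and the discounted game with such a rival remains open.

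\end{document}
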